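# The Causal Hierarchy Without Recursiveness: Size and Stability of the Collapse Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibeling and Icard proved that, among recursive structural causal models, experiments determine all counterfactuals only on a meager set. They anticipated a similar theorem without recursiveness. We show how much of it survives for binary models that have a unique solution under every finite intervention, allowing feedback and arbitrary confounding. On $n$ variables the collapse set is still nowhere dense, but its dimension is $\Omega(4^n/n^2)$ in a space of dimension below $4^n$. For recursive models it is at most $2^n-1$. On countably infinitely many variables, with no bound on the number of parents, the theorem reverses and collapse is comeager. Collapse can also be extremely unstable. For large $n$, two collapsing models can have probabilities of necessity and sufficiency $0$ and $1/2$ while all their experiments agree to within $2^{-\Omega(4^n/n^6)}$. The exponent is optimal up to a polynomial factor.

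## 1 Introduction and Motivation

An experiment shows how a population responds to an action. A counterfactual concerns the responses of one individual to several incompatible actions. When the former determine the latter, the causal hierarchy is said to *collapse*. For recursive models this is exceptional in the sense of measure [2] and in the sense of category [15]. The second result, due to Ibeling and Icard, also has a statistical reading, since the open sets of the weak topology are the verifiable hypotheses [11].

Recursiveness is itself a causal assumption. Counterfactuals remain well defined as long as the structural equations have a unique solution under each intervention, and such models form a standard class [4, 13, 16]. The conclusion of [15] expects hierarchy theorems to extend beyond recursive models. One might even expect stronger theorems, since a larger class offers more rival explanations of the same data.

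We construct examples that limit any such extension. All variables are binary, and no causal order or diagram is assumed. Our results are the following.

1. On $n$ variables, the dimension of the collapse set is within a factor $O(n^2)$ of the dimension of the whole space (Theorem 1).
2. On countably infinitely many variables, collapse is comeager in a compact space (Theorem 2). The hierarchy theorem therefore fails when well-foundedness and local finiteness are both dropped.
3. Suppose that collapse is promised and that each round of data contains a sample from every experiment. Estimating one probability of causation to constant accuracy takes $2^{4^{n\pm O(\log n)}}$ rounds in the worst case (Theorem 3 and Corollary 1).

The closest earlier instability result that we know is due to Schulman and Srivastava [17]; see also [12]. For suitable diagrams, they obtain relative condition number $\Omega(\exp(n^{0.49}))$ in passing from observations to causal effects. Our bound concerns absolute error at the next level of the hierarchy, is doubly exponential, and uses no diagram. Sample sizes for closed-form bounds on probabilities of causation are studied in [5], and description-length gaps between the levels of acyclic models in [8]. It is well known that covariates assumed to precede treatment can identify probabilities of causation [6]. Theorem 2 uses that idea, but the experiments must now also certify that treatment leaves the covariates unchanged in each individual.

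Our constructions use the description of uniquely solvable binary systems as unique sink orientations of a cube [19], together with the reorientation of subcubes [18]. The main new tool, Lemma 2, joins reoriented subcubes so that experiments exclude every individual outside a prescribed family.

We define the models in §2, the hierarchy in §3, and its topology in §4. The size of the collapse set is treated in §5 and its stability in §6. Longer proofs are sketched in the text and given in full in the appendices.

## 2 Structural Causal Models

**Notation.** Let $\mathbf V$ be a finite or countably infinite set of binary variables, with $n=|\mathbf V|$ in the finite case. A *state* is an element of $\{0,1\}^{\mathbf V}$. An *intervention* $\alpha$ assigns values to finitely many variables, possibly none. A *subcube* is obtained by fixing some variables, and the others are its *free* variables. We write $v^V$ for the state $v$ with $V$ flipped.

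### 2.1 Units, Interventions, Counterfactuals

**Definition 1.** Let $F=(F_V)_{V\in\mathbf V}$ map states to states. A state $v$ is a *solution under* $\alpha$ if it extends $\alpha$ and $F_V(v)=v_V$ for every $V\notin\operatorname{dom}\alpha$. We call $F$ a *unit* if it has exactly one solution under each intervention. A *structural causal model* (SCM) is a jointly measurable family of units $F(\cdot,u)$, indexed by a probability space, whose solutions are measurable in $u$.

The law $\mu_\alpha$ of the solution under $\alpha$ is an *interventional distribution*. The joint law of all the solutions is the *counterfactual distribution*. For finite $\mathbf V$ the solutions determine the unit, so a counterfactual distribution is simply a distribution on units. A unit is *recursive* for a total order $\prec$ if each $F_V$ depends only on the predecessors of $V$.

### 2.2 Finitely Many Variables

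Part (a) of the next lemma is the criterion of Szabó and Welzl [19]. Appendix A proves both parts.

**Lemma 1.** Let $\mathbf V$ be finite.

(a) A map $F$ is a unit iff, for all states $v\ne w$, some $V$ satisfies $v_V\ne w_V$ and $F_V(v)=F_V(w)$. In particular, every unit satisfies
$$F_V(v)=F_V(v^V).\tag{1}$$

(b) Two distributions on units have the same interventional distributions iff they give $F(v)$ the same law for each state $v$.

**Example 1.** Take pairwise disjoint subcubes. Let $F(v)$ indicate the free variables of the subcube containing $v$, and put $F(v)=\mathbf 0$ if there is none. Two disjoint subcubes fix some variable at opposite values. Treating uncovered states as one-point subcubes, we see from Lemma 1(a) that $F$ is a unit. The edges $(*,1,0)$, $(0,*,1)$, $(1,0,*)$ give the familiar feedback system [3]
$$F_1=v_2\wedge\neg v_3,\qquad F_2=v_3\wedge\neg v_1,\qquad F_3=v_1\wedge\neg v_2.$$

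## 3 The Causal Hierarchy

### 3.1 Collapse of the Hierarchy

**Definition 2.** Level 3 is the set $\mathfrak S_3$ of counterfactual distributions of SCMs. The projection $\varpi$ sends each to its family $(\mu_\alpha)_\alpha$, and Level 2 is $\mathfrak S_2=\varpi(\mathfrak S_3)$. A preimage of $\mu\in\mathfrak S_2$ is a *lift* of $\mu$. The *collapse set* $\mathfrak C$ consists of the points with exactly one lift.

For finite $\mathbf V$ there are $3^n$ interventions and $4^n$ pairs $(\alpha,v)$ with $v$ extending $\alpha$. In the coordinates $\mu_\alpha(v)$, the set $\mathfrak S_2$ is a polytope of dimension less than $4^n$.

### 3.2 Probabilities of Causation

Fix distinct variables $X,Y$, and let $Y_x$ be the value of $Y$ under $X:=x$. The *probability of necessity and sufficiency* is
$$\mathrm{PNS}=P(Y_0=0,\ Y_1=1).$$
Its values over the lifts of $\mu$ form an interval $I(\mu)$. For finite $\mathbf V$, put
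$$\rho(\mu,\mu')=\max_\alpha\mathrm{TV}(\mu_\alpha,\mu'_\alpha),$$
where TV is total variation distance.

The recursive case provides a benchmark. Its proof, in Appendix B, uses the exchange argument of [15] and the stratified form of the Tian–Pearl bounds [6, 21].

**Proposition 1.** Let $\mathbf V$ be finite, and admit only units recursive for a fixed order.

(a) The collapse set lies in a finite union of polytopes of dimension at most $2^n-1$.

(b) The endpoints of the PNS interval are $10$-Lipschitz in $\rho$.

Taking the union over orders, (a) also bounds the dimension of the collapse set of [15].

## 4 The Weak Topology

As in [15], we give $\mathfrak S_3$ the weak topology and $\mathfrak S_2$ the product of weak topologies. The map $\varpi$ is continuous. The following two facts are proved in Appendix C.

**Proposition 2.** The spaces $\mathfrak S_3$ and $\mathfrak S_2$ are compact and metrizable. In particular, no comeager subset of $\mathfrak S_2$ is meager.

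**Proposition 3.** Let $3\le n<\infty$.

(a) Every $\mu$ for which $I(\mu)$ is a single point lies on the relative boundary of $\mathfrak S_2$. Hence $\mathfrak C$ is nowhere dense.

(b) If $\nu$ lifts $\mu$, then every $\mu'\in\mathfrak S_2$ has a lift $\nu'$ with
$$\mathrm{TV}(\nu,\nu')\le 2^{n4^n}\rho(\mu,\mu').$$

Part (a) confirms the expected hierarchy theorem for finitely many variables. Part (b) is an explicit instance of Hoffman's error bound [14].

### 4.1 Connection to Learning Theory

For finite $\mathbf V$ we use the sampling model of [15]. A *round* consists of one independent sample from each interventional distribution. In that model, openness is the criterion for experimental verifiability.

By Proposition 3(a), no nonempty open hypothesis implies collapse. A natural response is to ask only for approximate identification. For example,
$$\mathfrak H=\{\mu: I(\mu)\text{ has length less than }1/4\}$$
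contains $\mathfrak C$ and is open by Proposition 3(b). Corollary 1 will show how long its verification can take.

## 5 Collapse is Abundant

### 5.1 Wirings

Split a finite $\mathbf V$ into a *control* block $\mathbf G$ and a *display* block $\mathbf D=\{D_0,\dots,D_m\}$, with $m\ge1$. Write states as $(c,d)$, and call $d$ even or odd according to its number of ones. For $h=(a,b)\in\{0,1\}^m\times\{0,1\}^m$, define a recursive unit on $\mathbf D$ by
$$\Delta^h_0(d)=1[(d_1,\dots,d_m)=a],\qquad \Delta^h_i(d)=b_i\quad(1\le i\le m).$$
For random $h$,
$$P\big(\Delta^h(0,a)=(1,b)\big)=P\big(h=(a,b)\big).\tag{2}$$
Thus $m+1$ variables can display a distribution on $4^m$ values. The control block will force every lift to use displays of this form.

**Definition 3.** A *wire* is a subcube of $\{0,1\}^{\mathbf G}$ of positive dimension. A *wiring* is a family of wires, each designated as *plain*, a *spine*, or a *tooth*, such that:

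1. Two wires share at most one point, and no point lies on three wires.
2. Each plain wire has a *private point*, lying on no other wire.
3. Each spine meets exactly $2m$ wires, all teeth, numbered $1,\dots,2m$.
4. Each tooth meets exactly two wires, a spine and a plain wire.

A *setting* $\sigma$ declares some pairwise disjoint plain wires to be *active*. Spines are always active, and a tooth is active iff its plain wire is inactive. For a spine $S$, the word $h_S(\sigma)\in\{0,1\}^{2m}$ records which teeth are active. The *comb* of $S$ is the union of $S$ and its active teeth.

An active wire is *on at* $d$ if it is plain, or is a spine and $d$ is odd, or is a tooth and $d$ is even. The wires on at a given $d$ are pairwise disjoint. Combs are disjoint from each other and from active plain wires.

**Definition 4.** Let $F^\sigma_{\mathbf G}(c,d)$ indicate the free variables of the wire through $c$ that is on at $d$, or be $\mathbf 0$ if there is none. Let
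$$F^\sigma_{\mathbf D}(c,d)=\begin{cases}\Delta^{h_S(\sigma)}(d)&\text{if $c$ lies on the comb of $S$,}\\ \mathbf 1&\text{if $c$ lies on an active plain wire,}\\ \mathbf 0&\text{otherwise.}\end{cases}$$

**Lemma 2.** Fix a wiring.

(a) The maps $F^\sigma$ are distinct units.

(b) Two mixtures of them agree at Level 2 iff they give each plain wire the same probability of being active and give each $h_S$ the same law.

(c) Any distribution on units that agrees at Level 2 with such a mixture is itself such a mixture.

*Proof sketch.* At each state, a rival unit must agree with some $F^\sigma$. Equation (1) propagates these local choices along wires and yields one setting. Along a comb the control outputs depend on the parity of $d$, so Lemma 1(a) forces the same display throughout the comb. Each tooth then checks one bit of that display. The full proof is in Appendix D.

**Theorem 1.** For $8\le n<\infty$, the set $\mathfrak C$ contains a simplex of dimension at least $4^n/(32n)^2-1$.

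*Proof.* Put $g=\lceil\log_2 2n\rceil$ and $m=n-g-3\ge1$. Let $\mathbf G$ consist of a block of $g$ variables and two further variables. Take the spine $(*,0,0)$. For each of $2m$ distinct values $j$ of the first block, take the tooth $(j,*,0)$ and the plain wire $(j,1,*)$.

This is a wiring with $4^m$ settings, and $h_S$ determines the setting. By Lemma 2, each mixture of the $F^\sigma$ is the only lift of its projection. These projections form a simplex of dimension $4^m-1$ in $\mathfrak C$. Since $2^g<4n$, we have $4^m>4^n/(32n)^2$. ∎

### 5.2 Infinitely Many Variables

For finite $\mathbf W\subseteq\mathbf V$, consider only interventions within $\mathbf W$ and restrict their solutions to $\mathbf W$. This gives a unit on $\mathbf W$ (Appendix C). We write $\nu^{\mathbf W}$ for its law under $\nu$. Any such law can be made identifiable by adding finitely many variables.

**Lemma 3.** Let $\mathbf Z,\mathbf W$ be disjoint, finite and nonempty. Let $(a_z)_{z\in\{0,1\}^{\mathbf Z}}$ be units on $\mathbf W$, and let $p$ be a distribution on $\{0,1\}^{\mathbf Z}$. The maps
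$$F^y(z,w)=\begin{cases}(y,\ a_z(w))&\text{if }z=y,\\ (y,\ \mathbf 1-a_z(w))&\text{if }z\ne y\end{cases}$$
are units on $\mathbf Z\cup\mathbf W$. If $\nu$ agrees at Level 2 with the law of $F^y$ for $y\sim p$, then $\nu^{\mathbf W}$ is the law of $a_y$.

*Proof.* The criterion of Lemma 1(a) is preserved by complementing all outputs, so it holds for two states with the same $z$. For states with different $z$, it holds because the $\mathbf Z$-outputs are constant.

Let $F$ lie in the support of $\nu$. By Lemma 1(b), at each state $(z,w)$ one of two alternatives holds:

- $F_{\mathbf Z}=z$ and $F_{\mathbf W}=a_z(w)$;
- $F_{\mathbf Z}\ne z$ and $F_{\mathbf W}=\mathbf 1-a_z(w)$.

Both $F$ and $a_z$ satisfy (1), so the alternative does not depend on $w$. Let $E_z$ be the event that the first holds. Its probability is $p(z)$. On $E_z$, the solution under any intervention within $\mathbf W$ consists of $z$ and the corresponding solution of $a_z$. Uniqueness of solutions makes the events $E_z$ disjoint, and their probabilities sum to one. ∎

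**Theorem 2.** If $\mathbf V$ is countably infinite, then $\mathfrak C$ is a dense $G_\delta$ subset of $\mathfrak S_2$. Its complement is also dense.

*Proof.* For finite $\mathbf W$ and $k\ge1$, let $O_{\mathbf W,k}$ be the set of points whose lifts all satisfy $\mathrm{TV}(\nu^{\mathbf W},\nu'^{\mathbf W})<1/k$ pairwise. Its complement is a continuous image of a closed subset of $\mathfrak S_3\times\mathfrak S_3$. Hence $O_{\mathbf W,k}$ is open by Proposition 2.

A basic neighborhood of $\varpi(\nu)$ constrains only probabilities determined by $\nu^{\mathbf W'}$, for some finite $\mathbf W'\supseteq\mathbf W$. Apply Lemma 3 to $\nu^{\mathbf W'}$ with sufficiently many fresh variables $\mathbf Z$, and make all remaining variables independent fair coins. The resulting Level 2 point lies in the neighborhood, and all its lifts have the same $\mathbf W'$-marginal. So $O_{\mathbf W,k}$ is dense.

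Finite marginals determine a counterfactual distribution, so $\mathfrak C=\bigcap_{\mathbf W,k}O_{\mathbf W,k}$. The Baire theorem gives the first claim. For the second, mix any point with an arbitrarily small amount of a point that has two lifts. Equation (3) in Appendix C supplies one. ∎

**Remark 1.** Definition 1 permits atoms and, as in [4], lets a mechanism read its own variable. Theorem 2 depends on neither convention. For comeagerly many points, the unique lift is atomless and comes from an SCM satisfying (1). This is proved in Appendix D.

## 6 Collapse is Unstable

We next place an ill-conditioned linear system inside a wiring. Exponentially large ratios in zero-one systems and in marginal problems are classical [1, 7]. We need such a system with about $4^m$ unknowns that is described by a circuit of size $O(m)$.

**Definition 5.** For $m\ge2$, let $L=2^{2m-3}-1$. A *label* is a tuple
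$$t=(i,s,j,r)\in T=\{0,\dots,L\}\times\{0,1\}\times\mathbb Z_3\times\{0,1\}.$$
Put $i'=(i+1[j=0])\bmod(L+1)$ and $s'=(s\oplus1[j=0])\cdot1[i'\ne0]$. Define
$$h_1(t)=(i,j,r),\qquad h_2(t)=(i,\,j-s,\,r),\qquad h_3(t)=(i',s',0,r).$$
Writing elements of $\mathbb Z_3$ with two bits makes each $h_k(t)$ a word of length $2m$.

**Lemma 4.** A function $\delta:T\to\mathbb R$ sums to zero on every fiber of $h_1$, $h_2$ and $h_3$ iff
$$\delta(i,s,j,r)=\beta_r(-1)^s2^{-i}$$
for some real numbers $\beta_0,\beta_1$.

*Proof.* Fix $r$ and omit it. The fibers of $h_1$ and $h_2$ give
$$\delta(i,0,j)=-\delta(i,1,j)=-\delta(i,1,j+1).$$
These equations say exactly that $\delta(i,s,j)=(-1)^sx_i$ for some numbers $x_i$. A fiber of $h_3$ with $i'\ge1$ consists of $(i'-1,1-s',0)$, $(i',s',1)$ and $(i',s',2)$. It gives $x_{i'-1}=2x_{i'}$. The fiber with $i'=0$ is invariant under flipping $s$ and adds no condition. ∎

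**Lemma 5.** For all sufficiently large $n$, there are $m\ge n-3\log_2n-O(1)$ and distinct units $(F^t)_{t\in T}$ on $n$ variables with these properties.

(a) The unit $F^{(i,s,j,r)}$ has $Y_0=s$ and $Y_1=r$.

(b) The Level 2 projection of a mixture of the $F^t$ is determined by the five separate laws of $h_1$, $h_2$, $h_3$, $(i,s,j)$ and $r$.

(c) Every lift of that projection is a mixture of the $F^t$ with the same laws of $h_1$, $h_2$ and $h_3$.

*Proof sketch.* Encode the computations of $h_1,h_2,h_3$ as maximum stable sets of a graph of size $O(m)$. Draw the graph with axis-parallel lines in a three-dimensional grid, and attach one spine for each $h_k$. The grid needs $3\log_2m+O(1)$ variables. The full proof is in Appendix E.

**Theorem 3.** There is $\gamma>0$ such that, for all sufficiently large finite $n$, there are points $\mu^0,\mu^1,\mu^*\in\mathfrak S_2$ at pairwise $\rho$-distance at most $2^{-\gamma4^n/n^6}$ with
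$$\mu^0,\mu^1\in\mathfrak C,\qquad I(\mu^0)=\{0\},\qquad I(\mu^1)=\{\tfrac12\},\qquad I(\mu^*)=[0,\tfrac12].$$

*Proof.* Identify labels with the units of Lemma 5. For $\theta\in\{0,1\}$, let $q^\theta$ be supported on the labels with $r=s\oplus\theta$, with masses proportional to $2^{-i}$.

The difference $q^0-q^1$ is proportional to $(-1)^{r+s}2^{-i}$. By Lemma 4, the two distributions give each $h_k$ the same law. They also give the same laws to $(i,s,j)$ and to $r$. Hence they have a common projection $\mu^*$. The PNS of $q^\theta$ is $\theta/2$, and every lift of $\mu^*$ has $\mathrm{PNS}\le P(Y_1=1)=1/2$. Thus $I(\mu^*)=[0,1/2]$.

Let $p^\theta$ be $q^\theta$ conditioned on $i<L$, and put $\mu^\theta=\varpi(p^\theta)$. The PNS of $p^\theta$ is still $\theta/2$, and
$$\rho(\mu^\theta,\mu^*)\le q^\theta(i=L)\le2^{-L},\qquad L=\Omega(4^n/n^6).$$

It remains to prove collapse. Let $p$ be any distribution on labels with $i<L$, and let $p'$ lift $\varpi(p)$. By Lemmas 5(c) and 4, $p'$ is a distribution on $T$ and $p'-p=\beta_r(-1)^s2^{-i}$. At $i=L$ this difference is nonnegative for both values of $s$. Hence $\beta_0=\beta_1=0$ and $p'=p$. ∎

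By Proposition 3(b), two collapse points with these PNS values cannot be closer than $2^{-n4^n-1}$.

Recursive interventional distributions are described by inclusion–exclusion inequalities [20]. With feedback, every linear description needs very large coefficients. This and the consequences for learning are proved in Appendix E.

**Corollary 1.** There is $\gamma'>0$ such that the following hold for all sufficiently large finite $n$.

(a) Let $R_n$ be the least number of rounds from which some estimator finds PNS within $1/10$, with probability at least $2/3$, at every point of $\mathfrak C$. Then
$$2^{\gamma'4^n/n^6}\le R_n\le2^{3n4^n}.$$

(b) Suppose a test declares $\mathfrak H$ with probability at most $1/3$ whenever $\mathfrak H$ is false, and with probability at least $2/3$ at the collapse point $\mu^0$. Then it uses at least $2^{\gamma'4^n/n^6}$ rounds.

(c) Every finite system of integer linear inequalities defining $\mathfrak S_2$ in the coordinates $\mu_\alpha(v)$ has a coefficient of absolute value at least $2^{\gamma'4^n/n^6}$.

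## 7 Conclusion

For uniquely solvable binary models, the topological hierarchy theorem holds on finitely many variables and reverses on infinitely many. In the finite case, the collapse set can be bounded in dimension by at most a polynomial factor better than the whole space. Moreover, adding a subpopulation of doubly exponentially small mass can turn complete identification into a PNS interval of length $1/2$.

The polynomial gaps in Theorems 1 and 3 remain open. In particular, we do not know whether $\mathfrak C$ contains a facet of $\mathfrak S_2$ for large $n$. Theorem 3 is a worst-case statement and allows feedback within individuals. We leave open its analogue for populations of recursive individuals with differing orders.

# Appendices

## A Proofs from §2

*Proof of Lemma 1.* Put $\operatorname{out}(v)=\{V:F_V(v)\ne v_V\}$. An intervention defines a subcube $Q$ with some free set $\mathbf B$. Its solutions are the $v\in Q$ with $\operatorname{out}(v)\cap\mathbf B=\varnothing$.

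(a) If the criterion holds, the map $v\mapsto\operatorname{out}(v)\cap\mathbf B$ is injective on $Q$. It is therefore a bijection onto the subsets of $\mathbf B$, so there is exactly one solution.

Conversely, let $F$ be a unit and $\mathbf B'\subseteq\mathbf B$. Exactly $2^{|\mathbf B'|}$ states of $Q$ satisfy $\operatorname{out}(v)\cap\mathbf B\subseteq\mathbf B'$, one for each way of fixing $\mathbf B'$. Möbius inversion shows that the same map is a bijection. Applying this to the smallest subcube containing $v$ and $w$ gives the criterion.

(b) If $\alpha$ is the restriction of $v$ to $\mathbf W$, then $\mu_\alpha(v)=P(\operatorname{out}(v)\subseteq\mathbf W)$. By Möbius inversion, these numbers determine and are determined by the law of $\operatorname{out}(v)$, equivalently that of $F(v)$. ∎

## B Proofs from §3

*Proof of Proposition 1.* All units and lifts in this proof are recursive for the fixed order.

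(a) Call a set of units *tight* if every distribution on it is the only lift of its projection. The support of a unique lift $\nu$ is tight. Otherwise some $p$ on that support has a rival $p'$, and $\nu+\varepsilon(p'-p)$ is a second lift for small $\varepsilon>0$.

We show by induction that a tight set has at most $2^n$ members, the case $n=0$ being trivial. Write a unit as $(x,F^0,F^1)$. Here $x$ is the constant output of the first variable, and $F^i$ is the unit on the others when the first has value $i$. Level 2 depends only on the laws of $(x,F^0)$ and $(x,F^1)$.

Two members of a tight set with the same $x$ cannot differ in both $F^0$ and $F^1$. Exchanging their $F^1$ components would change their even mixture while preserving Level 2. It follows that one component is constant among the members with a given $x$. The values of the other form a tight set on $n-1$ variables. This completes the induction, and so every collapse point lies in the projection of the convex hull of at most $2^n$ units.

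(b) If $Y\prec X$, then PNS is zero. Otherwise let $\mathbf Z$ be the predecessors of $X$, and put
$$w(z,x)=P(\mathbf Z=z,X=x),\qquad w_i(z,x)=P(\mathbf Z=z,X=x,Y_i=1).$$
These are Level 2 quantities, since
$$w_i(z,i)=\mu_\varnothing(z,X=i,Y=1),\qquad w_i(z,1-i)=\mu_{X:=i}(z,Y=1)-w_i(z,i).$$
The Fréchet inequalities give
$$\sum_{z,x}\max(0,w_1-w_0)\le\mathrm{PNS}\le\sum_{z,x}\min(w_1,w-w_0).$$

To attain these bounds, condition on the observational value $(z,x)$. Let $\tau_i$ be the mechanisms of the variables after $X$ at the input $(z,i)$. The value $F(v)$ is a function of $(z,x,\tau_{v_X})$ if $v_{\mathbf Z}=z$, and involves neither $\tau_0$ nor $\tau_1$ otherwise. We may therefore resample $(\tau_0,\tau_1)$ from any coupling of their conditional laws without changing Level 2. Since $Y_i$ is a function of $\tau_i$, both bounds are attained.

Moving $\mu$ a distance $\rho$ changes the numbers $w$, $w_i(z,i)$ and $w_i(z,1-i)$ by at most $2\rho$, $2\rho$ and $6\rho$ in total, respectively. Each bound thus changes by at most $10\rho$. ∎

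## C Proofs from §4

*Proof of Proposition 2.* Regard interventions as finite partial functions. Let $\Omega$ be the set of arrays of states $(\omega_\alpha)_\alpha$ satisfying the following forms of effectiveness, composition and reversibility [10, 13]:

1. $\omega_\alpha$ extends $\alpha$.
2. If $\alpha\subseteq\beta$ and $\omega_\alpha$ extends $\beta$, then $\omega_\beta=\omega_\alpha$.
3. If $\omega_\alpha$ extends $\beta$ and $\omega_\beta$ extends $\alpha$, then $\omega_{\alpha\cap\beta}=\omega_\alpha$.

The antecedents are clopen conditions and the conclusions are closed, so $\Omega$ is compact and metrizable.

The solutions of a unit clearly satisfy 1 and 2. In 3, both states are solutions under $\alpha\cup\beta$ and hence coincide. That state satisfies every equation outside $\operatorname{dom}\alpha\cap\operatorname{dom}\beta$, as required.

Conversely, fix $\omega\in\Omega$ and a state $v$. The finite sets $\mathbf W$ with $\omega_{v|\mathbf W}=v$ are closed under finite enlargement by 2 and under intersection by 3. Let $\operatorname{out}(v)$ be the least such set, or $\mathbf V$ if there is none. Define $F(v,\omega)$ by flipping $v$ on $\operatorname{out}(v)$.

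This map is Borel, since $V\notin\operatorname{out}(v)$ iff $v=\omega_\alpha$ for some $\alpha$ not involving $V$. A state $v$ is a solution under $\alpha$ iff it extends $\alpha$ and $\operatorname{out}(v)\subseteq\operatorname{dom}\alpha$, which holds iff $v=\omega_\alpha$.

Thus $\mathfrak S_3$ is the compact space of probability measures on $\Omega$, and $\mathfrak S_2$ is its continuous image in a metrizable space. ∎

Conditions 1–3 survive restriction to a finite set $\mathbf W$. The same construction then gives the marginal unit used in §5.2.

*Proof of Proposition 3.* (a) Let $[f]$ be the point mass on the unit with $F_Y=f$ and all other outputs zero. By Lemma 1(b),
$$\varpi\big(\tfrac12[0]+\tfrac12[1]\big)=\varpi\big(\tfrac12[v_X]+\tfrac12[1-v_X]\big),\tag{3}$$
although the two mixtures have different PNS. The identity persists if infinitely many constant variables are added.

A point in the relative interior of $\mathfrak S_2$ is a proper mixture of some point with the projection of the uniform distribution on units. It therefore has a lift of full support. Adding a small multiple of the difference of the two mixtures in (3) changes PNS and preserves Level 2.

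(b) Let $M$ be the zero-one matrix of $\varpi$. It has $4^n$ rows and $3^n$ ones in each column. Choose any lift $\nu''$ of $\mu'$ and put $x=\nu''-\nu$. Consider the pointed polyhedron of vectors $y$ with $My=Mx$ whose nonzero coordinates have the same signs as those of $x$.

Write $x$ as a convex combination $y$ of vertices of this polyhedron plus a recession vector. Each coordinate of $y$ lies between zero and the corresponding coordinate of $x$. Hence $\nu'=\nu+y$ is nonnegative and lifts $\mu'$.

A vertex is supported on linearly independent columns. Its nonzero coordinates are therefore obtained by applying the inverse of a square submatrix of $M$ to a subvector of $\mu'-\mu$. By Cramer's rule and Hadamard's inequality, that inverse has entries of absolute value at most $3^{n4^n/2}$. Since $\|\mu'-\mu\|_1\le2\cdot3^n\rho(\mu,\mu')$,
$$\mathrm{TV}(\nu,\nu')=\tfrac12\|y\|_1\le12^n\,3^{n4^n/2}\rho(\mu,\mu')\le2^{n4^n}\rho(\mu,\mu')$$
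for $n\ge3$. ∎

## D Proofs from §5

*Proof of Lemma 2(a).* The outputs at private points determine $\sigma$, so the maps are distinct. We check Lemma 1(a) for distinct states $(c,d)$ and $(c',d')$. If $c=c'$, the criterion holds because $F^\sigma_{\mathbf D}(c,\cdot)$ is a unit.

Suppose $c\ne c'$. Let $\Lambda$ be the wire through $c$ that is on at $d$, or $\{c\}$ if there is none. Define $\Lambda'$ likewise from $(c',d')$.

- If $\Lambda$ and $\Lambda'$ are disjoint, they fix some control variable at opposite values. Both outputs at that variable are $0$.
- If $\Lambda=\Lambda'$, both outputs are $1$ at any variable where $c$ and $c'$ differ.
- Otherwise they are distinct and meet. At a fixed display value, the wires that are on and the remaining singletons partition the control cube, so $d\ne d'$. At least one of the two sets, say $\Lambda$, is a wire. It is not on at $d'$, so it is a spine or an active tooth. The set $\Lambda'$ is a point of $\Lambda$ or an active wire meeting it. Thus $c$ and $c'$ lie on the same comb, and the criterion follows from that for their common display.

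*Proof of Lemma 2(b).* Use Lemma 1(b). Level 2 determines the activity probability of each plain wire at its private point. It determines the law of $h_S$ at any point of $S$, by (2).

Conversely, if $c$ lies on $S$ or on one of its teeth, then $F^\sigma(c,d)$ is a function of $h_S(\sigma)$. This includes the point where a tooth meets its plain wire, since their activities are complementary. Any other $c$ lies on at most two wires, which are plain and never both active. The law of $F^\sigma(c,d)$ is then determined by their activity probabilities.

*Proof of Lemma 2(c).* Let $\nu$ be such a distribution and let $F$ lie in its support. By Lemma 1(b),
$$\text{for each state $v$ there is a setting $\tau$ with }F(v)=F^\tau(v).\tag{4}$$

*Step 1: the control outputs.* Wires that meet have disjoint sets of free variables, since they share only one point. Fix a wire $\Lambda$ and a display value $d$. By (4), at each $c\in\Lambda$ the outputs on the free variables of $\Lambda$ have a common value. By (1), this value is the same at adjacent points of $\Lambda$. Call it $\lambda(\Lambda,d)$.

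At a private point $c$ of a plain wire, (4) gives $F_{\mathbf D}(c,d)=\lambda(\Lambda,d)\mathbf 1$. Equation (1) then shows that $\lambda(\Lambda,d)$ does not depend on $d$. Declare the plain wire active iff this value is $1$. Applying (4) at intersections of plain wires shows that this defines a setting $\sigma$.

Apply (4) on each spine, and where each tooth meets its plain wire. It follows that, for every wire, $\lambda(\Lambda,d)=1$ iff $\Lambda$ is on at $d$ under $\sigma$. All other control outputs vanish by (4). Hence $F_{\mathbf G}=F^\sigma_{\mathbf G}$.

At even $d$, every active plain wire or tooth is on. Consequently,
$$\text{if $d$ is even and $F(c,d)=F^\tau(c,d)$, then $\tau$ and $\sigma$ activate the same wires through $c$.}\tag{5}$$

*Step 2: display outputs off the combs.* If $c$ lies on no comb of $\sigma$, then (5) gives $F_{\mathbf D}(c,d)=F^\sigma_{\mathbf D}(c,d)$ for even $d$. Equation (1) extends the equality to odd $d$, one output at a time.

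*Step 3: one display on each comb.* Let $c$ and $c^V$ lie on a spine or on an active tooth. The states $(c,d)$ and $(c^V,d^{D_i})$ differ only at $V$ and $D_i$. Their outputs at $V$ differ, because their display values have opposite parity. Lemma 1(a) and (1) therefore give
$$F_{D_i}(c,d)=F_{D_i}(c^V,d^{D_i})=F_{D_i}(c^V,d).$$
So $F_{\mathbf D}(c,\cdot)$ is a single function $\Delta$ on the whole comb of a spine $S$.

*Step 4: identifying that display.* Write $h_S(\sigma)=(a,b)$, and apply (5) where the $j$th tooth meets $S$. For each even $d$ and each $j$, we obtain $\Delta(d)=\Delta^h(d)$ for some word $h$ that agrees with $(a,b)$ in position $j$. Taking $j=m+i$ and $j=i$, for $1\le i\le m$, gives
$$\Delta_i(d)=b_i,\qquad \Delta_0(d)=1\ \Longrightarrow\ d_i=a_i.$$
Both statements extend to odd $d$ by (1), flipping $D_i$ for the first and $D_0$ for the second.

Thus $\sum_d\Delta_0(d)\le2$, with equality iff $\Delta=\Delta^{(a,b)}$. For a fixed $c\in S$, the expectation of $\sum_dF_{D_0}(c,d)$ is determined by Level 2 and equals $2$. Equality therefore holds throughout the support of $\nu$, and $F=F^\sigma$. ∎

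*Proof of Remark 1.* The observational distribution has no atom of mass at least $1/k$ iff some finite marginal has all its masses below $1/k$. This condition is open, and the models in the proof of Theorem 2 show that it is dense. Atomlessness is therefore comeager.

For interventions $\alpha,\beta$ and a variable $V$, let $K\subseteq\Omega$ be the closed set of arrays in which $\omega_\alpha$ and $\omega_\beta$ differ at $V$ and at no more than two variables in all. By compactness, the points all of whose lifts give $K$ mass less than $1/k$ form an open set.

This set is also dense. In the proof of Theorem 2, include $V$ and both domains in $\mathbf W'$, and append two fresh variables that copy $V$ before applying Lemma 3. Every lift then gives $K$ mass zero. Intersecting over $\alpha,\beta,V,k$, we find that comeagerly many points have a lift concentrated on arrays whose distinct states differ in at least three variables.

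For such an array, keep the values of $F$ from Appendix C at the states $\omega_\alpha$. Partition $\mathbf V$ into pairs $(W,W')$. At every other state $v$, put $F_W(v)=v_{W'}$ and $F_{W'}(v)=1-v_W$, with one exception: if $v^V$ occurs in the array, put $F_V(v)=F_V(v^V)$.

At most one variable is exceptional at $v$. So $v$ violates infinitely many equations and is a solution under no intervention. The resulting map is Borel, has the prescribed solutions, and satisfies (1). ∎

## E Proofs from §6

*Proof of Lemma 5.*

*Step 1: a graph.* The bits of $h_1,h_2,h_3$ other than $r$ can be computed from $(i,s,j)$ by an incrementer, a zero test and constantly many other gates. Use a circuit with $O(m)$ nodes and with fan-in and fan-out at most two. Add an isolated node for $r$.

Impose one constraint for each gate, one excluding the unused code for $j$, and a trivial constraint on each single node. Form the usual conflict graph $H$ [9]. Its vertices are the pairs consisting of a constraint and a satisfying assignment to its nodes. Two vertices are adjacent if they assign different values to some node. The graph has $O(m)$ vertices and edges.

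The vertices of each constraint form a clique. The stable sets meeting every such clique correspond exactly to labels. These are therefore the maximum stable sets, and we denote them by $J_t$. Whether a given vertex lies in $J_t$ depends on $(i,s,j)$ alone or on $r$ alone.

For a node $\eta$, let $[\eta=0]$ be the corresponding vertex of its trivial constraint. It lies outside $J_t$ iff $\eta$ has value $1$. Extend $H$ by three new vertices $z_1,z_2,z_3$. For each position of $h_k$, carried by a node $\eta$, add an edge from $[\eta=0]$ to $z_k$.

The extended graph has at most $Cm$ vertices and at most $Cm$ edges, for an absolute constant $C$. Given large $n$, put
$$g=\lceil\log_2(Cn+2)\rceil,\qquad N=2^g,\qquad m=n-3g-1.$$
Number the vertices from $0$, beginning with $[s=0]$ and $[r=0]$ and ending with the $z_k$. Number the edges from $1$. All these numbers are less than $N-1$.

*Step 2: a wiring.* Let $\mathbf G$ have three blocks of $g$ variables, so that a control value is a point of $\{0,\dots,N-1\}^3$. Take $X$ to be the least significant bit of the first block and $Y$ to be any bit of the third.

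Put $\bar1=0$ and $\bar u=u$ for $u\ne1$. For each vertex $u$, and each edge $e=\{u,w\}$ with $u<w$, take the wires
$$K_u=(u,\bar u,*),\qquad P_e=(u,*,e),\qquad Q_e=(*,w,e).$$
Vertices $0$ and $1$ are not adjacent, so $w\ge2$. The only intersections are the three distinct points
$$K_u\cap P_e=\{(u,\bar u,e)\},\quad P_e\cap Q_e=\{(u,w,e)\},\quad Q_e\cap K_w=\{(w,w,e)\}$$
for each edge. Setting the free block to $N-1$ gives a private point on every wire.

Let the $K_{z_k}$ be spines. The teeth of $K_{z_k}$ are the $Q_e$ for edges at $z_k$, in the order of the positions of $h_k$. All other wires are plain. This is a wiring.

For a label $t$, activate a plain $K_u$ iff $u\notin J_t$. Activate a plain $P_e$ or $Q_e$ iff the $K$-wire it meets is inactive. Stability of $J_t$ makes this a setting $\sigma_t$, and the word on the spine $K_{z_k}$ is $h_k(t)$. Put $F^t=F^{\sigma_t}$.

*Step 3: the three properties.* For $x\in\{0,1\}$, the point $(x,0,0)$ lies only on $K_x$. If $K_x$ is inactive, the solution under $X:=x$ is $((x,0,0),\mathbf 0)$. If it is active, the solution is $((x,0,N-1),\mathbf 1)$. The activities of $K_0$ and $K_1$ are $s$ and $r$, which proves (a).

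The activity of each plain wire depends on $(i,s,j)$ alone or on $r$ alone. So (b) follows from Lemma 2(b).

For (c), Lemma 2 shows that every lift is a distribution on settings with the same activity probabilities and the same laws of spine words. A plain $P_e$ or $Q_e$ and the $K$-wire it meets are never both active, and their activity probabilities sum to one. Exactly one of them is therefore active almost surely.

Let $J$ be the set of vertices $u$ of $H$ with $K_u$ inactive. It is almost surely stable, since $P_e$ and $Q_e$ cannot both be active for an edge of $H$. Its expected size is determined by the activity probabilities and equals the maximum size of a stable set. Hence $J=J_t$ for some $t$ almost surely, and the setting is $\sigma_t$. ∎

*Proof of Corollary 1.* The laws of $R$ rounds under $\mu$ and $\mu'$ are at total variation distance at most $R\,3^n\rho(\mu,\mu')$. An estimator as in (a) requires this distance to be at least $1/3$ for $\mu^0,\mu^1$. A test as in (b) requires the same for $\mu^0,\mu^*$. Theorem 3 gives both lower bounds, after decreasing $\gamma$ to absorb the factor $3^{n+1}$.

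For the upper bound in (a), choose $\hat\mu\in\mathfrak S_2$ nearest in $\rho$ to the empirical distributions, and report the PNS of any lift. Each empirical distribution has expected total variation error at most $\frac12\sqrt{2^n/R}$. Summing over interventions and using the triangle inequality gives
$$\mathbb E\,\rho(\hat\mu,\mu)\le\sqrt{18^n/R}.$$
If $\mu\in\mathfrak C$, Proposition 3(b) bounds the estimation error by $2^{n4^n}\rho(\hat\mu,\mu)$. By Markov's inequality, $900\cdot18^n\cdot2^{2n4^n}\le2^{3n4^n}$ rounds suffice.

For (c), let $t_0=(0,0,0,0)$. Let $\Phi$ be the projection of the distributions supported on labels with $i<L$ other than $t_0$. The proof of Theorem 3 shows that every point of $\Phi$ has a unique lift. If such a point is a proper mixture of two points of $\mathfrak S_2$, their lifts mix to that unique lift, so both points lie in $\Phi$. Thus $\Phi$ is a face. By uniqueness again, it does not contain the projection of $F^{t_0}$.

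Some inequality of the system is therefore tight on $\Phi$ and slack at that projection. The slack is at least $1$, because the projection is a zero-one vector. Now $p^0(t_0)\ge1/12$ and $p^1(t_0)=0$, so the slack is at least $1/12$ at $\mu^0$ and is zero at $\mu^1$. If $B$ bounds the absolute values of the coefficients, then
$$\tfrac1{12}\le B\,\|\mu^0-\mu^1\|_1\le2B\,3^n\rho(\mu^0,\mu^1),$$
and Theorem 3 gives the stated bound on $B$. ∎
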